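# The Steady-state Price of Worst-case Guarantees in Elastic Caches: Exact Bounds for Warm-start Competitive Ratios of at Least $(3+\sqrt5)/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

In an elastic cache, a content provider pays for storage time and for misses. Selective insertion policies such as *cache on $M^{th}$ request* lower the average cost of common workloads, in exchange for a weaker worst-case guarantee. We ask how much average-case performance a given guarantee can buy.

Call a policy *$c$-robust* if it is $c$-competitive starting from any request, whatever history it has seen. Its *price* is its largest long-run cost ratio, over all i.i.d. inter-request time distributions, to the optimal online policy that knows the distribution. We (i) characterize the deterministic $c$-robust policies for $c\ge2$, and (ii) show that their lowest price is $1/(1-e^{1-c})$ if and only if $c\ge(3+\sqrt5)/2$. In that range, one policy attains this price without knowing the distribution. We further show that (iii) for $c\ge3$ the same policy has the lowest possible price over Poisson processes, $1+e^{-c}/(c-1)$, and (iv) for $c\ge2+\sqrt2$ the lowest price of a randomized policy is the solution $K$ of $K\ln\frac{K}{K-1}=c$.

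With the guarantee of *cache on $2^{nd}$ request* ($c=3$), the long-run excess cost is thus at most 15.7% for every distribution, and at most 2.5% for every Poisson rate.

**Keywords:** Caching, TTL policies, Worst-case bounds, Ski rental

## 1 Introduction

Cloud platforms let a content provider rent cache space as it is needed. Objects then no longer compete for space. For each object, the provider weighs the cost of keeping a copy against the cost of fetching it again.

Carlsson and Eager [1] analyzed *cache on $M^{th}$ request* policies in this setting. They proved that the best competitive ratio of these policies is $M+1$, so that selective insertion weakens the worst-case guarantee. They also found that $M=2$ performs well on average for several families of inter-request time distributions. Their recommendation is therefore a trade: accept a worst-case ratio of 3 rather than 2, and obtain lower typical costs.

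In this paper, we determine the best terms on which this trade can be made. *If a provider accepts a worst-case ratio $c$, how close can it come to the optimal online cost, for all inter-request time distributions at once?*

We require the worst-case guarantee to hold from a warm start, that is, from any request onward and after any history. The window-based policies of [1] have this property. It matters when popularity changes, since otherwise a policy could use savings from the distant past to excuse an arbitrarily expensive episode.

Our main result is that, for deterministic policies and $c\ge c_0=(3+\sqrt5)/2\approx2.618$, the best achievable ratio under i.i.d. inter-request times is exactly
$$\frac{1}{1-e^{1-c}}.$$
For $2\le c<c_0$ it is strictly larger. The threshold $c_0$ is also the smallest ratio at which a policy can decline to cache an object on its first request. We obtain exact answers as well for Poisson requests ($c\ge3$) and for randomized policies ($c\ge2+\sqrt2$).

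The excess cost in these results is exponentially small in $c$. By comparison, ski-rental algorithms with advice [3, 4, 5] enforce the guarantee on each inter-request time separately, and their excess is at least of order $1/c$ even with perfect advice. Our policy instead carries a bounded credit between requests. The main step of the analysis shows that this credit is rarely low, whatever the distribution.

Sections 2 and 3 define the model and the policies. Section 4 characterizes the deterministic policies that meet a given guarantee. Sections 5 and 6 prove the matching steady-state bounds, and Section 7 treats randomization. Section 8 covers Poisson requests and compares the policies. Sections 9 and 10 discuss related work and conclude.

## 2 System Model

We use the single-object model of [1], scaled so that storage costs 1 per time unit and a miss costs $R=1$. Let $a_i>0$ be the *gap* from request $i$ to request $i+1$. In a sequence of $N$ requests, we set $a_N=\infty$.

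After request $i$, a policy chooses a time-to-live (TTL) $t_i\in[0,\infty]$ based on $a_1,\dots,a_{i-1}$. The choice $t_i=0$ means that the object is not cached. The total cost is $\sum_{i=1}^N\ell(t_i,a_i)$, where
$$\ell(t,a)=\begin{cases}a,& a\le t\quad\text{(hit)},\\ t+1,& a>t\quad\text{(miss)}.\end{cases}$$
The miss charged to the last gap accounts for the miss on the first request. The *optimal offline* cost is $\sum_i\min(a_i,1)$ [1].

**Worst case.** A policy is *$c$-robust* if, for every finite request sequence and every $j\le N$,
$$\sum_{i=j}^N\ell(t_i,a_i)\le c\sum_{i=j}^N\min(a_i,1).\tag{1}$$
The case $j=1$ is the competitive ratio of [1]. A larger $j$ restarts the accounting at request $j$, which is charged as a miss, while the policy keeps its history. For a randomized policy, the left side is replaced by its expectation, with the sequence fixed in advance.

**Steady state.** Suppose that the gaps are i.i.d. with an arbitrary distribution $F$ on $(0,\infty)$, and let $S=1-F$. The expected cost of TTL $t$ is
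$$g(t)=S(t)+\int_0^tS(v)\,dv.$$
This function is lower semicontinuous, so it has a smallest minimizer on every compact interval. The *optimal online* policy knows $F$, need not be robust, and pays $g^*=\inf_tg(t)$ per request.

For random variables $Y_i$, write $\langle Y_i\rangle=\limsup_n\frac1n\sum_{i\le n}E[Y_i]$. Since $t_i$ is independent of $a_i$, a policy's long-run cost per request is $C=\langle g(t_i)\rangle$. Its *price* is $\sup_FC/g^*$.

Throughout, $c\ge2$ and
$$u=c-1,\qquad b=1/u,\qquad X=u-b.$$
Note that $cb=1+b$, and that $X\ge1$ exactly when $c\ge c_0$.

## 3 Insertion Policies

With any deterministic policy we associate a *credit*, defined by $x_1=X$ and
$$x_{i+1}=\min\{X,\ x_i+c\min(a_i,1)-\ell(t_i,a_i)\}.\tag{2}$$
For $0\le x\le X$, the *safe interval* is
$$I(x)=[\,b(1-x)^+,\ b+x\,].$$
These intervals grow with $x$, contain $b$, and lie in $[0,u]$. We consider the following policies.

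- **Single-window on $M^{th}$** [1], with its recommended threshold $T=R=1$. It chooses $t_i=1$ if $i\ge M$ and the preceding $M-1$ gaps are all at most 1. Otherwise it chooses $t_i=0$.
- **Fixed TTL.** Every TTL equals the same value, or is drawn from the same distribution. This choice may be tuned to $F$.
- **Guarded leader ($c$).** Among the TTLs in $I(x_i)$, it chooses the one that would have cost least on $a_1,\dots,a_{i-1}$, taking the smallest in case of ties.

## 4 Worst-case Bounds

### 4.1 All robust deterministic policies

We first simplify (2). If $x\ge0$ and $t\in I(x)$, the credit after a gap $a$ is
$$x'=\begin{cases}\min\{X,\ x+ua\},& a\le t,\\ \min\{X,\ x-1-t+ca\},& a>t.\end{cases}\tag{3}$$
For $a\le1$ this is (2). For $a>1$ both formulas give $X$, since $\ell(t,a)\le1+b+x$. On a miss, $x-1-t+ca>x-1+ut\ge0$. Hence the credit stays nonnegative, and *guarded leader* is well defined.

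**Theorem 4.1.** *A deterministic policy is $c$-robust if and only if, after every history, $x_i\ge0$ and $t_i\in I(x_i)$. In particular, guarded leader is $c$-robust.*

*Proof.* Unrolling (2) gives
$$X-x_i=\max_{j\le i}\sum_{k=j}^{i-1}\big(\ell(t_k,a_k)-c\min(a_k,1)\big).$$
If the sequence ends at request $i$, then (1) holds for all $j$ exactly when $X-x_i+t_i+1-c\le0$. So a policy is $c$-robust exactly when $t_i\le b+x_i$ after every history. This proves sufficiency.

For necessity, consider a $c$-robust policy. For any $\epsilon>0$, a gap slightly above $t_i$ gives $x_{i+1}\le x_i-1+ut_i+\epsilon\le cx_i+\epsilon$. If $x_i<0$, repeating such gaps drives the credit below $-b$, where no TTL satisfies $t\le b+x$. Thus the credit is never negative. The same gap then shows that $x_i-1+ut_i\ge0$, which is $t_i\ge b(1-x_i)$. ∎

**Corollary 4.2.** *For $M\ge2$, a deterministic $c$-robust policy that never caches an object on its first $M-1$ requests exists if and only if $(c-1)(c-M)\ge1$. For $M=2$, this is $c\ge c_0$.*

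*Proof.* TTL 0 is safe exactly when $x\ge1$. Each use lowers the credit by less than 1, and short gaps bring the decrease arbitrarily close to 1. The condition is therefore $X\ge M-1$. ∎

### 4.2 Single-window on $M^{th}$

This policy is $(M+1)$-robust. To see this, cut the sums in (1) after every gap that exceeds 1. In each piece, the last gap costs at most 2, at most $M-1$ other gaps cost 1 each, and the rest cost the same as offline. The offline policy pays 1 for the last gap.

## 5 Steady-state: Lower Bound

**Theorem 5.1.** *Let $s=b(1-X)^+$. Every deterministic $c$-robust policy, even one that is given $F$, has price at least*
$$\Big(1-\frac{e^{s}}{1+s}\,e^{1-c}\Big)^{-1}.$$
*This equals $1/(1-e^{1-c})$ for $c\ge c_0$, and is strictly larger for $2\le c<c_0$.*

*Proof.* By Theorem 4.1, all TTLs lie in $[s,u]$. Let $F$ have hazard rate 0 on $[0,s]$, 1 on $[s,u]$, and $\Lambda\ge1$ afterwards. Then $g=1+s$ on $[s,u]$, so $C=1+s$. On the other hand,
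$$g^*\le g(\infty)=1+s-e^{s-u}(1-1/\Lambda).$$
Let $\Lambda\to\infty$. The last claim follows because $e^s>1+s$ for $s>0$. ∎

These distributions have non-decreasing hazard rates. The bound therefore already holds in the class for which always caching or never caching (the *static baseline* of [1]) is optimal.

## 6 Steady-state: Guarded Leader

**Theorem 6.1.** *For $c\ge c_0$ and i.i.d. gaps with any distribution $F$, guarded leader satisfies*
$$C\le\frac{g^*}{1-e^{1-c}}.$$
*It therefore has the lowest price of all deterministic $c$-robust policies.*

In this section $c\ge c_0$, so that $I(X)=[0,u]$ and $b<0.62$. Let $\tau$ be the smallest minimizer of $g$ on $[0,u]$, and let $g_0=g(\tau)$ and $\sigma=S(\tau)$.

By the Glivenko–Cantelli theorem, the empirical version of $g$ converges to $g$ uniformly on $[0,u]$, almost surely. Hence
$$g(t_i)\le\min_{I(x_i)}g+o(1).\tag{4}$$
Here and below, $o(1)$ denotes a bounded random error that tends to zero almost surely. Such errors do not affect $\langle\cdot\rangle$.

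### 6.1 Two cases in which $C=g_0$

**Case $\tau>b$.** There is a $b'>b$ with $S(b')>0$, since otherwise $g$ would be constant on $[b,u]$. By (3), a gap above $b'$ raises the credit by at least $ub'-1>0$, or up to $X$. Long runs of such gaps occur infinitely often, so almost surely $x_i=X$ infinitely often.

For large $i$, (4) shows that $x_i=X$ implies $t_i>b$, and such a TTL cannot lower the credit. So the credit eventually stays at $X$, and $C=g_0$.

**Case $\tau\le b$ and $\sigma=0$.** Here $g(b)=g_0$. Every safe interval contains $b$, so again $C=g_0$.

### 6.2 Frequency of low credit

Now assume that $\tau\le b$ and $\sigma>0$. Short TTLs can drain the credit, after which $\tau$ is no longer safe. Let
$$H(y)=\langle\mathbf 1\{x_i<y\}\rangle.$$
This function is non-decreasing, and equals 1 for $y>X$.

A large loss of credit requires a request shortly after the TTL expires. If such requests were common, a slightly longer TTL would have been cheaper. The next lemma makes this precise.

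**Lemma 6.2.** *For $0<y\le1$,*
$$H(y)\le\frac1c\int_1^{1+y}H+b\Big[\Big(1-y+\frac yc\Big)H\Big(\frac yc\Big)+\int_{y/c}^yH\Big].\tag{5}$$
*For $1\le y\le X$,*
$$H(y)\le\frac1c\int_1^{1+y}H+bH(1).\tag{6}$$

*Proof.* Condition on the history, and write $x,t,a,x'$ for $x_i,t_i,a_i,x_{i+1}$. For $v\le v'$, the definition of $g$ gives
$$\Pr(v<a\le v')\le(v'-v)S(v)+g(v)-g(v').$$
Applying this with $v=\tau$, and then with $v=t$ using (4), we obtain
$$\Pr(\tau<a\le v')\le\sigma v'\qquad(0\le v'\le u),\tag{7}$$
$$\Pr(t<a\le v')\le(v'-t)S(t)+o(1)\qquad(t\le v'\le b+x).\tag{8}$$

If $t<\tau$, then $\tau\in I(x)$, so $g(t)\le g_0+o(1)$. Lower semicontinuity and the minimality of $\tau$ then give $(\tau-t)^+=o(1)$. By (8),
$$\Pr(t<a\le\tau)=o(1)\qquad\text{and}\qquad S(t)\le\sigma+o(1).\tag{9}$$

Fix $y\in(0,X]$. Hits never lower the credit, so (9) gives
$$\Pr(x'<y,\ a\le\tau)\le(1-\sigma)\mathbf 1\{x<y\}+o(1).$$
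Suppose that we also have a bound $\Pr(x'<y,\ a>\tau)\le\sigma k(x)+o(1)$. Adding the two bounds, taking expectations, averaging over $i$, and dividing by $\sigma$ yields
$$H(y)\le\langle k(x_i)\rangle.\tag{10}$$

It remains to find $k$. Put $z=y-x$ and $w=(z+1+t)/c$. By (3), $x'<y$ requires either a hit with $a<bz$, or a miss with $t<a<w$. We derive three bounds.

*(a) For every $x$, we may take $k(x)=b+y/c$.* A hit with $a<bz$ satisfies $ca=ua+a<z+t$. Thus $a<w$ in both cases. Since $t\le b+x$, we have $w\le b+y/c\le u$, and (7) applies.

*(b) For $x\ge y/c$, we may take $k(x)=\min\{y,(z+1)^+\}/c+bz^+$.* Here $w\le b+x$, so (8) applies to the misses. We have $w-t=(z+1-ut)/c$, and $ut\ge(1-x)^+$. Together with (9), this gives the first term. Inequality (7) gives the second.

*(c) For $x\ge1$, we may take $k(x)=(z+1)^+/c$.* Since $y/c<1\le x$, (8) again applies to the misses. For $z\le0$ the claim follows from (b). For $z>0$, define
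$$\theta=\min(t,bz),\qquad p=\Pr(\tau<a\le\theta)/\sigma,\qquad q=(z+1-u\theta)/c.$$
Then $p\le\theta$ by (7), $0\le q\le1$, and $w-t\le q$. Also $S(t)\le\sigma(1-p)+o(1)$, directly if $\theta\ge\tau$ and by (9) otherwise. Up to $o(1)$, the hits and misses together have probability at most $\sigma$ times
$$p+(1-p)q\le\theta+(1-\theta)q=\frac{z+1}c+\frac{\theta(u\theta-z)}c\le\frac{z+1}c.$$

Finally, note that $\min\{y,(z+1)^+\}=\int_1^{1+y}\mathbf 1\{x<v\}\,dv$. For $y\le1$, use (a) when $x<y/c$ and (b) otherwise. This gives
$$k(x)=\frac1c\int_1^{1+y}\mathbf 1\{x<v\}\,dv+b\Big[\Big(1-y+\frac yc\Big)\mathbf 1\Big\{x<\frac yc\Big\}+\int_{y/c}^y\mathbf 1\{x<v\}\,dv\Big].$$
For $y\ge1$, use (a) when $x<1$ and (c) otherwise. This gives the same first term, plus $b\,\mathbf 1\{x<1\}$. Substituting into (10) and applying the reverse Fatou lemma proves (5) and (6). ∎

Inequalities (5) and (6) no longer involve $F$. We solve them in the Appendix, with the following result.

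**Lemma 6.3.** *Let $\alpha=\sup_{0<y\le1}H(y)/y$. Then*
$$\alpha\le A:=\frac{(1+b)e^b}{e^u-1}.$$
*If $X\ge2$, then also $\alpha\le1.16\,e^{-X}$.*

### 6.3 Proof of Theorem 6.1

Let $\nu$ be the distribution with density $e^t/(e^u-1)$ on $[0,u]$. This is the ski-rental density of Karlin et al. [2], taken over a longer range. Direct integration gives
$$\int\ell(t,a)\,d\nu(t)=\frac{\min(a,u)}{1-e^{-u}}.\tag{11}$$
Since $\ell(t',a)\ge\min(a,u)$ for $t'\ge u$, we get $\int g\,d\nu\le g(t')/(1-e^{-u})$ for all such $t'$. It therefore suffices to prove
$$C\le\frac{g_0}{1-e^{-u}}\qquad\text{and}\qquad C\le\int g\,d\nu.$$

Both are immediate when $C=g_0$, so we may assume the setting of Section 6.2. Let $\gamma(x)=\min_{I(x)}g-g_0$. This function is non-increasing, and vanishes for $x\ge1$. By (4), $C\le g_0+\langle\gamma(x_i)\rangle$.

**First inequality.** If $\tau\notin I(x)$, then $\tau<b(1-x)$, and $g(b(1-x))-g_0\le\sigma b(1-x)$. Since $\sigma\le g_0$, we have $\gamma(x)\le g_0b(1-x)^+$ for all $x$. Also $\langle(1-x_i)^+\rangle\le\int_0^1H\le\alpha/2$. Hence
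$$C\le g_0(1+b\alpha/2).\tag{12}$$
For $b<0.62$ we have $b(1+b)e^b/2<1$. Lemma 6.3 thus gives $b\alpha/2\le1/(e^u-1)$, as required.

**Second inequality.** Fix $r\ge0$. The set $\{x:\gamma(x)>r\}$, if nonempty, is an interval from 0 to some $y\le1$, and it does not contain 1. By Lemma 6.3,
$$\langle\mathbf 1\{\gamma(x_i)>r\}\rangle\le Ay.$$
On the other hand, $g>g_0+r$ on $I(x)$ for every $x<y$, and hence on $(b(1-y),\,b+y)$. Therefore
$$\nu\{g>g_0+r\}\ge\frac{e^b(e^y-e^{-by})}{e^u-1}\ge Ay,$$
using $e^y-e^{-by}\ge(1+b)y$ for $b\le1$. Integrating over $r$ gives $\langle\gamma(x_i)\rangle\le\int(g-g_0)\,d\nu$. ∎

## 7 Steady-state: Randomized Policies

**Theorem 7.1.** *For $c\ge2+\sqrt2$, the lowest price of a randomized $c$-robust policy is the unique $K>1$ with*
$$K\ln\frac K{K-1}=c.$$
*The lower bound holds even if $F$ is known, and the upper bound is attained without knowing $F$.*

As $c\to\infty$, $K-1\sim e^{-c}$. Randomization thus reduces the excess cost by a factor that tends to $e$.

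*Proof.* Let $L=\ln\frac K{K-1}=c/K$. The function $K\ln\frac K{K-1}$ is decreasing and has fixed point $e/(e-1)<c$. Hence $K<e/(e-1)$ and $1<L<c$.

**Lower bound.** Taking $j=N$ in (1) shows that the expected TTL is at most $u$ after every sequence of gaps. Let $S(t)=(Ke^{-t}-K+1)^+$. Then $g(t)=1-(K-1)\min(t,L)$. Using $u=KL-1$,
$$C\ge1-(K-1)u=K\big(1-(K-1)L\big)=Kg^*.$$

**The policy.** Let $Z$ have density $(K-1)e^z$ on $[0,L]$. As in (11), $E\,\ell(Z,a)=K\min(a,L)$, and so $E[Z]=u$.

For $t\in[b,L]$, let $h_t(a)=E\,\ell(\min(t,Z),a)$. This equals $Ka$ for $a\le t$, and is at most $\min(1+t,c)$ for $a>t$. Since $1+t\le ct$,
$$h_t(a)\le c\min(a,1)\qquad\text{and}\qquad h_t(a)\le K\ell(t,a).$$
Also $h_L(a)\le K\ell(t',a)$ for all $t'\ge L$. Define
$$G_1=K\min_{[0,b]}g,\qquad G_2=\inf_{t\in[b,L]}E\,h_t(a).$$
Then $G_2\le K\inf_{t\ge b}g(t)$, and so $\min(G_1,G_2)\le Kg^*$.

The policy maintains the credit (2), with $\ell$ replaced by its expectation over the TTL. At request $i$, it computes the empirical versions $\hat G_1$ and $\hat G_2$, and acts as follows.

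- If $\hat G_1\le\hat G_2+i^{-1/3}$, it acts as *guarded leader*.
- Otherwise, if $x_i<X$, it uses TTL $b$.
- Otherwise, it uses TTL $\min(t,Z)$ with a fresh $Z$, where $t\in[b,L]$ minimizes the empirical mean of $h_t$ to within $1/i$.

The credit depends only on the gaps and stays nonnegative, and the expected TTL is at most $b+x_i$. The sufficiency argument of Theorem 4.1 shows that the policy is $c$-robust.

**Its cost.** The functions of $a$ being averaged are monotone and bounded by $c$. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, the estimation errors are uniformly $o(i^{-1/3})$, almost surely.

If $G_1>G_2$, the first rule is eventually never used. Each use of TTL $b$ adds a positive i.i.d. amount to the credit, which therefore reaches $X$ and stays there. So $C=G_2\le Kg^*$.

If $G_1\le G_2$, the first rule is eventually always used, so the analysis of Section 6 applies. In this case $\tau\le b$ and $g_0=g^*$. If $\sigma=0$, then $C=g^*$. Otherwise, $c\ge2+\sqrt2$ gives $X\ge2$ and $b\le\sqrt2-1$. By (12) and Lemma 6.3,
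$$C/g^*-1\le0.58\,b\,e^{1+b}e^{-c}<e^{-c}<Ke^{-L}=K-1.\qquad∎$$

## 8 Results for Example Distributions

**Exponential.** For Poisson requests with rate $\lambda$,
$$g(t)=\frac1\lambda+\Big(1-\frac1\lambda\Big)e^{-\lambda t},\qquad g^*=\min(1,1/\lambda).$$

**Theorem 8.1.** *For $c\ge3$ and Poisson requests of any rate, guarded leader satisfies*
$$C/g^*\le1+\frac{e^{-c}}{c-1}.$$
*At rate $\lambda=c/(c-1)$, no $c$-robust policy does better, even if it is randomized and knows $\lambda$.*

*Proof.* For $\lambda>1$, $g$ is convex and decreasing, and the expected TTL of any $c$-robust policy is at most $u$. So $C\ge g(u)$ by Jensen's inequality. *Guarded leader* attains $g(u)$ by Section 6.1. The ratio $g(u)/g^*=1+(\lambda-1)e^{-\lambda u}$ has its maximum $1+be^{-c}$ at $\lambda=1+b$. For $\lambda=1$, $g$ is constant.

For $\lambda<1$, we have $\tau=0$, $g^*=1$, and $g(t)\le1+(1-\lambda)t$. As in the derivation of (12), $C-1\le(1-\lambda)b\alpha/2$.

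An interval now has probability at most $\lambda$ times its length. Bounds (a) and (b) in Lemma 6.2, and hence the right side of (5), may therefore be multiplied by $\lambda$. By Section A.1, this gives $\alpha\le\lambda A$, so that $C-1\le bA/8$. Finally,
$$Ae^c=\frac{(1+b)e^{1+b}}{1-e^{-u}}$$
decreases in $c$, and is below 7.8 at $c=3$. Hence $C-1<be^{-c}$. ∎

For comparison, the cost expression in [1] gives *single-window on $2^{nd}$* a ratio above 1.25 at $\lambda=2$.

**Bursty requests.** Let each gap be 2 with probability $q$, and $\epsilon<1$ otherwise. Then $g^*\le g(\epsilon)=q+\epsilon$. *Single-window on $M^{th}$* uses TTL 1 with probability $p=(1-q)^{M-1}$, so $C\ge1-p+2qp$. Letting $\epsilon\to0$ and then $q\to0$ gives the ratio $M+1$. Together with Section 4.2, this shows that the policy's price is exactly $M+1$. Its good performance on the families studied in [1] does not extend to all distributions.

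**Comparison.** By repeating a single gap, we see that a $c$-robust *fixed TTL* policy must satisfy $E\,\ell(t,a)\le c\min(a,1)$ for every $a$. It is thus a $c$-competitive ski-rental algorithm. Even when correctly told $a$, such an algorithm has worst-case ratio at least $c/(c-1)$ if deterministic, and at least $c\ln\frac c{c-1}$ if randomized ([4], in the continuous-time limit). Constant gaps turn these bounds into bounds on the price.

*Table 1: Prices under the same worst-case guarantee.*

| Policy | $c=3$ | $c=4$ | $c=5$ |
|---|---|---|---|
| Single-window on $M^{th}$, $M=c-1$ | 3 | 4 | 5 |
| Fixed TTL, known $F$ (lower bound) | 1.500 | 1.333 | 1.250 |
| Randomized fixed TTL, known $F$ (lower bound) | 1.216 | 1.151 | 1.116 |
| Guarded leader (Theorem 6.1) | 1.157 | 1.052 | 1.019 |
| Best randomized (Theorem 7.1) | not determined | 1.020 | 1.007 |
| Guarded leader, Poisson only (Theorem 8.1) | 1.025 | 1.006 | 1.002 |

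## 9 Related Work

The cost model, the ratio $M+1$, and the optimal online benchmark are taken from Carlsson and Eager [1]. Other work on elastic caches adapts or learns the TTL [6, 7, 8]. In particular, Narayana and Kash [8] obtain vanishing average regret against a finite set of TTLs. Theorems 5.1 and 7.1 show that vanishing regret against all TTLs is incompatible with guarantee (1), and they quantify what must be given up.

The exponential density in (11), and the use of exponential gaps to make all thresholds equally costly, come from classical ski rental [2]. Purohit et al. [3] introduced the trade-off between robustness and performance under correct advice for ski rental, and Wei and Zhang [4] proved it tight. The curve in Theorem 7.1 is their randomized curve with its two coordinates exchanged.

The closest work is that of Kim and Fan [5]. They minimize $E[g(t)]/g^*$ for a predicted distribution under a robustness constraint, and they also restrict deterministic thresholds to a fixed safe range. Their constraint applies to a single instance, so the *fixed TTL* bounds in Table 1 apply to it. Cui and Dinitz [9] study inaccurate distributional predictions, and Antoniadis et al. [10] study repeated instances with point predictions.

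Following a preferred policy while a cumulative budget permits is an established idea [11, 12]. In particular, Yang et al. [12] project learned actions onto a safe set. Guarantees on every interval are familiar from adaptive regret, which Daniely and Mansour [13] combine with competitive ratios, allowing additive terms that grow with the horizon. Our contribution is the exact safe set for (1), the distribution-free bound on how often it binds, and the resulting exact prices.

## 10 Conclusions

We have determined how much steady-state cost a warm-start worst-case guarantee must add in an elastic cache with i.i.d. inter-request times. For deterministic policies and $c\ge(3+\sqrt5)/2$, the optimal ratio is $1/(1-e^{1-c})$. This range includes the guarantee $M+1$ of every *cache on $M^{th}$ request* policy with $M\ge2$. The ratio is attained by choosing the empirically best TTL that a bounded credit allows.

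The exact price remains open for deterministic policies with $2<c<c_0$, and for randomized policies with $c<2+\sqrt2$. Our policies store past gaps, and our steady-state results give no rate of convergence. Short-lived objects are therefore covered only by the worst-case guarantee.

## Appendix A: Proof of Lemma 6.3

Define
$$m=\int_1^2H,\qquad D=c-b-\frac u{2c}=X+\frac12+\frac1{2c}.$$
We show that $\alpha\le m/D\le A$. Note that $A=(1+b)/(e^X-e^{-b})$.

### A.1 Reduction to $m$

Inequality (5) implies $H(y)\le2y+bH(y/c)$. Since $b<1$, iterating shows that $\alpha$ is finite.

For $y\le1$, monotonicity gives $\int_1^{1+y}H\le ym$. Substituting $H(v)\le\alpha v$ into the bracket in (5) bounds that bracket by
$$\alpha y\Big(\frac1c+\frac y2\Big(1-\frac1c\Big)^2\Big)\le\alpha y\Big(\frac1c+\frac{u^2}{2c^2}\Big).$$
Hence $\alpha\le(m+(c-D)\alpha)/c$, which is $\alpha\le m/D$.

If the right side of (5) carries an extra factor $\lambda\le1$, as in Theorem 8.1, the same calculation gives $\alpha\le\lambda(m+(c-D)\alpha)/c\le\lambda m/D$.

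### A.2 Case $1\le X\le2$

Let $d=X-1$. Since $H=1$ above $X$, we have $m=1-d+\int_1^XH$. For $1\le y\le X$, inequality (6) and $H(1)\le m/D$ give
$$H(y)\le\frac{m+y-1}c+\frac{bm}D.$$
Integrating over $[1,X]$ and collecting the terms in $m$ yields $m/D\le U/V$, where
$$U=1-d+\frac{d^2}{2c},\qquad V=D-d\Big(\frac Dc+b\Big)=\frac32+\frac{1-d-d/c}{2c}.$$
It remains to check that $U(e^X-e^{-b})\le(1+b)V$.

For the left side, use $(1-d)e^d\le1-d^2/2-d^3/3$, $e^d\le1+1.72d$, and $2c\ge5.2$. These give $Ue^d\le1-0.3d^2$. Also $Ue^{-b}\ge0.53(1-d)$. Thus
$$U(e^X-e^{-b})\le2.19+0.53d-0.81d^2.$$

For the right side, $b$ is the positive solution of $b(b+1+d)=1$. The value $\beta=0.56-0.15d$ satisfies
$$\beta(\beta+1+d)=0.8736+0.242d-0.1275d^2<1,$$
so $b\ge\beta$. Therefore
$$(1+b)V=\frac32+b\Big(2-\frac d2-\frac d{2c}\Big)\ge1.5+\beta(2-0.7d)\ge2.62-0.7d+0.1d^2.$$
The difference between the two bounds is $0.43-1.23d+0.91d^2$. Its discriminant is negative, so it is positive.

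### A.3 Case $X\ge2$

Let $\kappa=\sup_{1\le y\le X}H(y)e^{X-y}$. Fix $y\in[1,X]$, and put $r=(1+y-X)^+$. In (6), bound $H(v)$ by $\kappa e^{v-X}$ on $[1,X]$ and by 1 above $X$. Using $cb=1+b$, we obtain
$$cH(y)e^{X-y}\le(\kappa+r)e^{1-r}+b\kappa e^{1-y}.$$
Since $c-b=X+1\ge3$, it follows that
$$3\kappa\le\max_{r\ge0}(\kappa+r)e^{1-r}.$$

For $\kappa\ge1$ the maximum is $e\kappa$, which is impossible. For $\kappa<1$ it is $e^\kappa$. The concave function $3\kappa-e^\kappa$ is positive at $0.62$ and at 1, so $\kappa<0.62$. Consequently,
$$m\le0.62(e^2-e)e^{-X}\le2.9e^{-X}.$$

As $D\ge2.5$, this gives $\alpha\le1.16e^{-X}$. Finally, $Xb=1-b^2\ge0.8$, so $D(1+b)\ge X+Xb+\frac12\ge3.3$. Hence $m/D\le(1+b)e^{-X}\le A$. ∎
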